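# WHEN DOES A LEARNED SOBOLEV PRIOR OVERFIT? A SHARP THRESHOLD AT SMOOTHNESS 1/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether benign overfitting occurs in Bayesian linear regression when the data choose the prior. We take the usual Gaussian prior with variances proportional to $m^{-\alpha}$. Its scale, the exponent $\alpha\in(1,A]$ and the noise variance are learned, either by marginal likelihood or by a hyperprior that vanishes at most polynomially at $\alpha=1$. The model is well specified, with Gaussian noise and independent sub-gaussian or trigonometric features.

The answer changes exactly at Sobolev smoothness $1/2$. For every nonzero signal in $H^{1/2}$, the posterior is consistent and does not overfit. For $0<s<1/2$ and a Baire-generic signal in $H^s$, the following happens along a set of sample sizes of upper density one. Marginal likelihood sets the noise variance exactly to zero and interpolates. The hierarchical posterior is inconsistent for both the signal and the noise variance. Yet the posterior mean still converges at the minimax rate. The results include Matérn Gaussian process regression with uniform inputs on the $d$-torus and a compact range of length scales, where the threshold is $d/2$ derivatives.

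## 1 INTRODUCTION

A predictor overfits benignly if its training error on noisy labels and its excess risk both tend to zero. Bartlett et al. (2020) showed that the minimum norm interpolator does so when many weak directions share the noise among them. The required spectra are delicate. For eigenvalues $m^{-\alpha}$, the exponent must tend to $1$ with the sample size, but not too fast.

Cheng, He, Li and Tian asked whether a Bayesian would ever use such directions. They bounded the risk under a diagonal Gaussian prior and observed that their bound is best when the prior discards the weak directions. They concluded that benign overfitting disappears under a suitable prior. That prior is chosen by an oracle, and their data-driven versions come without guarantees.

In practice the prior and the noise level are learned from the marginal likelihood. We determine what this does for the standard power-law priors, under the assumptions of Section 2.3 and for a fixed nonzero signal.

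- **At smoothness $1/2$ and above, there is no overfitting.** The noise variance is recovered and the posterior is consistent.
- **Below $1/2$, a generic signal causes overfitting at infinitely many sample sizes.** The marginal likelihood drives $\alpha$ to $1$ and the noise variance to $0$. It thereby selects a spectrum of the kind found by Bartlett et al.
- **This overfitting is benign for prediction but breaks inference.** The posterior mean keeps the minimax rate, while posterior draws stay at squared distance $\sigma_*^2$ from the truth, where $\sigma_*^2$ is the true noise variance.

So a textbook hierarchical prior can be inconsistent in a well-specified regression model, at a truth in its Kullback–Leibler support. On the torus of dimension at least three, that truth can be continuously differentiable.

## 2 Background and Notations

### 2.1 Background

We observe $n$ independent copies of

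$$y=\sum_{m\ge1}\theta^*_mz_m+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma_*^2),\quad\sigma_*>0,$$

together with the orthonormal features $z=(z_m)$, which are independent of $\varepsilon$. Features with covariance $\mathrm{diag}\{\mu_m\}$ are brought to this form by dividing by $\sqrt{\mu_m}$. From now on $Z$ is the design matrix and $y,\varepsilon\in\mathbb R^n$.

The Bayesian model is

$$y\mid Z,\theta,h\sim\mathcal N(Z\theta,\sigma^2I),\qquad \theta_m\mid h\overset{\rm ind}\sim\mathcal N(0,b_m),\qquad b_m=\tau\,w_m(\rho)^{-\alpha}.$$

The basic case is $w_m=m$. The optional parameter $\rho$ represents a length scale and lies in a compact interval $\mathcal I$. We parametrise the scale by the prior variance $t=\sum_mb_m$. For a fixed $A\ge2$, the hyperparameter is

$$h=(t,\sigma^2,\alpha,\rho)\in(0,\infty)\times[0,\infty)\times(1,A]\times\mathcal I .$$

Put $\Gamma_h=\sigma^2I+Z\,\mathrm{diag}(b)Z^T$. Given $h$, the posterior mean is $\hat\theta_h$ and the marginal likelihood is proportional to $e^{-\ell(h)/2}$, where

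$$\hat\theta_h=\mathrm{diag}(b)Z^T\Gamma_h^{-1}y,\qquad \ell(h)=y^T\Gamma_h^{-1}y+\log\det\Gamma_h .$$

**Empirical Bayes** sets $h$ equal to any minimiser $\hat h$ of $\ell$. In all our theorems one exists with probability tending to one. **Hierarchical Bayes** puts a hyperprior on $h$. In both cases $\Pi_n$ is the resulting posterior of $(\theta,h)$, and $\hat\theta$ is the posterior mean of $\theta$.

### 2.2 Related works

Three lines of work are relevant.

(1) **Benign overfitting.** Bartlett et al. (2020) and Tsigler & Bartlett (2023) showed that the tail of the Gram matrix acts as a ridge penalty. We use their split into head and tail. Haas et al. (2023) designed spiky-smooth kernels whose interpolants attain optimal rates. Cheng & Barber (2026) study the training error of the Bayes estimator when the prior and noise level are correct. In these works the kernel or prior is given, not learned.

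(2) **Learning the prior.** In the white noise model, where the noise level is known, Szabó et al. (2013) analyse a learned scale, and Knapik et al. (2016) prove adaptive contraction for a learned exponent. Szabó et al. (2015) use signals with gaps to defeat credible sets, and our signals also have gaps. Chen et al. (2021) study smoothness estimation on the torus from noiseless data. For Matérn priors of fixed smoothness, de Jonge & van Zanten (2013) and Tang et al. (2021) give positive results on the noise variance.

(3) **Bayesian inconsistency.** The example of Barron et al. (1999) uses a prior built to track the data. Grünwald & van Ommen (2017) and Zhu et al. (2026) treat misspecified models. Finocchio & Schmidt-Hieber (2020) prove inconsistency for the variance when the number of unknown means is proportional to the sample size.

It is folklore that a very rough random field is hard to tell from noise. To our knowledge, neither the threshold below nor the inconsistency of this hierarchical prior at a fixed Sobolev signal was known.

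### 2.3 Notations

We assume the following throughout.

- **(A1)** $\mathbb Ez_mz_{m'}=\mathbf 1\{m=m'\}$ and $\sup_m\|z_m\|_{\psi_2}<\infty$. For some $C_0$, $\mathrm{Var}(\sum c_mz_m^2)\le C_0\sum c_m^2$ for all finite sequences $c$.
- **(A2)** $w_m(\rho)>0$ is nondecreasing in $m$, $w_m(\rho)/m\to1$ uniformly in $\rho$, and $\sup_{m,\rho}|\partial_\rho\log w_m|<\infty$.
- **(A3)** The hyperprior is proper. On each compact set of $(t,\sigma^2)\in(0,\infty)^2$, its density is at least $c(\alpha-1)^C$ for some $c,C>0$.

Independent standardised features with bounded sub-gaussian norms satisfy (A1). Inverse gamma priors on $t,\sigma^2$ with uniform priors on $\alpha,\rho$ satisfy (A3).

We also use these notations.

- $H^s=\{\theta:\sum m^{2s}\theta_m^2<\infty\}$, with its Hilbert norm.
- $R(\hat\theta)=\|\hat\theta-\theta^*\|^2$ is the excess risk, and $\mathrm{Train}(\hat\theta)=\|y-Z\hat\theta\|^2/n$.
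- $Q\rightsquigarrow q$ means that $\Pi_n(|Q-q|>\delta)\to0$ in probability for every $\delta>0$.
- The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$ or $h$.

## 3 Main Results

Each theorem holds for both empirical and hierarchical Bayes.

**Theorem 1 (prediction).** *Let $0<s\le(A-1)/2$ and $0\ne\theta^*\in H^s$. Then*

$$R(\hat\theta)=O_P\big(n^{-2s/(1+2s)}\big),\qquad \|\theta-\theta^*\|^2+\sigma^2\rightsquigarrow\sigma_*^2,\qquad \frac n{\mathrm{tr}\,\Gamma_h^{-1}}\rightsquigarrow\sigma_*^2 .$$

**Theorem 2 (smooth signals).** *Let $0\ne\theta^*\in H^{1/2}$. Then $\sigma^2\rightsquigarrow\sigma_*^2$, $\|\theta-\theta^*\|\rightsquigarrow0$, and $\mathrm{Train}(\hat\theta)\to\sigma_*^2$ in probability.*

**Theorem 3 (rough signals).** *Let $0<s<1/2$. There are $c_s>0$ and a dense $G_\delta$ set $\mathcal S\subset H^s$, invariant under sign changes of the coordinates, with the following property. For every $\theta^*\in\mathcal S$ there is a sequence $n_j\to\infty$ such that, as $n\to\infty$ through $\bigcup_j[n_j,n_j^{1+c_s}]$,*

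$$\sigma^2\rightsquigarrow0,\qquad\|\theta-\theta^*\|^2\rightsquigarrow\sigma_*^2,\qquad\mathrm{Train}(\hat\theta)\xrightarrow{P}0,\qquad R(\hat\theta)=O_P\big(n^{-2s/(1+2s)}\big).$$

*For empirical Bayes, $\hat\sigma^2=0$ and $Z\hat\theta=y$ hold exactly, with probability tending to one along these sample sizes.*

*Proof.* Appendices A and B reparametrise the model. Appendix C excludes hyperparameters that fit badly, and Appendix D expands $\ell$ and its derivative on the remaining ones. Appendix E proves Theorems 1 and 2, and Appendix F proves Theorem 3. □

**Remark 1.** The rate $n^{-2s/(1+2s)}$ is the classical minimax rate over balls of $H^s$. The sample sizes in Theorem 3 have upper density one. Appendix F gives $\mathcal S$ and members of it explicitly.

**Corollary 4 (Matérn regression).** *Consider Gaussian process regression with uniform inputs on the $d$-torus and the periodic Matérn kernel. Learn its variance, its smoothness $\nu\in(0,\nu_{\max}]$ with $\nu_{\max}\ge d/2$, its length scale in a compact subinterval of $(0,\infty)$, and the noise variance. Use either maximum likelihood or a hyperprior satisfying (A3).*

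*Then Theorem 2 holds for every nonzero regression function of Sobolev order $d/2$, and Theorem 3 holds for every Sobolev order in $(0,d/2)$. For each $0<r<d/2$, the inconsistency occurs at a function of Hölder class $C^r$.*

*Proof.* Let $z_m$ be the real trigonometric basis, ordered by the length of the frequency $j_m$. Its nonconstant members have squares $1\pm\cos(4\pi j\cdot x)$, so (A1) holds. Take $w_m=\mathrm{vol}_d\,(\rho^2+|j_m|^2)^{d/2}$, where $\mathrm{vol}_d$ is the volume of the unit ball. Counting lattice points gives (A2). The prior is then Matérn with $\nu=d(\alpha-1)/2$, and $H^s$ is the Sobolev space of order $sd$.

Choose $s$ with $r<sd<d/2$ and give a member of $\mathcal S$ independent random signs. By Khintchine's inequality, its derivative of order $sd$ lies almost surely in every $L^q$ with $q<\infty$. Sobolev embedding puts the function in $C^r$. □

## 4 Discussion of the main results

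The data identify only the sum $v$ of $\sigma^2$ and the prior variance in the unresolved directions. Write $a_m=nb_m/v$. At the best $v$, the criterion $\ell$ behaves, up to a constant, like

$$L=\sum_m\Big[\frac{n\theta_m^{*2}/\sigma_*^2}{1+a_m}+\psi(a_m)\Big],\qquad\psi(a)=\log(1+a)-\frac a{1+a}.\tag{1}$$

Since $\psi(a)\approx a^2/2$ for small $a$, **the marginal likelihood charges the weak directions for their sum of squares and not for their sum**. It therefore has no barrier at $\alpha=1$, where the sum diverges.

Suppose the signal's energy per octave increases near the resolution limit. Then lowering $\alpha$ keeps improving the fit. The prior variance in the tail grows and $\sigma^2$ shrinks to compensate. Only the constraint $\sigma^2\ge0$ stops this.

The threshold has a short explanation. A prior with $\alpha\approx1$ that resolves $k$ coordinates pays about $n/k$ for the first nonzero coefficient and about $k$ for complexity. Its cost is at least of order $\sqrt n$. A signal in $H^{1/2}$ can be explained at cost $o(\sqrt n)$, while rougher signals can cost much more.

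The oracle prior of Cheng, He, Li and Tian gives the weak directions no variance. In the regime of Theorem 3, the learned prior gives them all of the noise variance.

## 5 Adaptive Algorithms

Theorem 1 also repairs the noise estimate.

```
Algorithm 1: Corrected noise estimate
Fit h by marginal likelihood and predict with the posterior mean.
Report n / tr(inverse of Gamma_h) as the noise variance.
```

The reported value is the harmonic mean of the leave-one-out predictive variances. It is consistent for every nonzero signal of positive Sobolev smoothness, even when $\hat\sigma^2=0$.

## 6 Conclusions and Future work

For learned power-law priors and nonzero signals, benign overfitting occurs in $H^s$, $s>0$, exactly when $s<1/2$. Several questions remain. We do not know whether one signal can cause overfitting at every large sample size. We have not treated the zero signal, unbounded ranges of smoothness or length scale, or Matérn kernels with non-uniform inputs.

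## REFERENCES

A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 1999.

P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

Y. Chen, H. Owhadi and A. Stuart. Consistency of empirical Bayes and kernel flow for hierarchical parameter estimation. *Math. Comp.*, 2021.

C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.

Z. Cheng, H. He, P. Li and Y. Tian. Does benign overfitting exist in Bayesian linear regression? Manuscript.

R. de Jonge and H. van Zanten. Semiparametric Bernstein–von Mises for the error standard deviation. *Electron. J. Stat.*, 2013.

G. Finocchio and J. Schmidt-Hieber. Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Stat.*, 2020.

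P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.*, 2017.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

B. Knapik, B. Szabó, A. van der Vaart and H. van Zanten. Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields*, 2016.

B. Szabó, A. van der Vaart and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 2013.

B. Szabó, A. van der Vaart and H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 2015.

W. Tang, L. Zhang and S. Banerjee. On identifiability and consistency of the nugget in Gaussian spatial process models. *JRSS B*, 2021.

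A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

X. Zhu, M. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

# Appendices

## Appendix A Algebraic Identities

**Lemma 1.** *Let $\Omega=\Omega_0+UDU^T$ with $\Omega_0,D\succ0$. Put $G=U^T\Omega_0^{-1}U$, $W=I-(I+D^{1/2}GD^{1/2})^{-1}$ and $r=\Omega^{-1}y$. Then*

$$\det\Omega=\det\Omega_0\,\det(I+D^{1/2}GD^{1/2}),\qquad D^{1/2}U^T\Omega^{-1}UD^{1/2}=W .$$

*The matrix $\Omega_0^{-1}-\Omega^{-1}$ is positive semidefinite, with trace at most $\|\Omega_0^{-1}\|\,\mathrm{tr}\,W$. Finally,*

$$y^T\Omega^{-1}y=\min_x\big\{(y-Ux)^T\Omega_0^{-1}(y-Ux)+x^TD^{-1}x\big\}.$$

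*The minimiser is $x=DU^Tr$, and it satisfies $r=\Omega_0^{-1}(y-Ux)$.*

*Proof.* Use the singular value decomposition of $\Omega_0^{-1/2}UD^{1/2}$. □

## Appendix B Preprocessing

Dividing $y$ by $\sigma_*$ preserves (A3), so we take $\sigma_*=1$. Fix $s>0$ and $0\ne\theta^*\in H^s$, and put

$$\gamma=\frac1{1+2s},\qquad N=n^\gamma,\qquad M=\lfloor\sqrt{nN}\rfloor,\qquad\beta_m=\sqrt n\,\theta_m^* .$$

We fix a sufficiently small $\eta>0$ depending only on $s$. The exponent $\kappa>0$ also depends only on $s$ and may decrease from line to line. All statements are for large $n$. Since $nN^{-2s}=N$,

$$\sum_{m>M}\beta_m^2\lesssim N(N/M)^{2s}\le n^{-\kappa}N.\tag{2}$$

Let $u_m$ be the $m$-th column of $Z/\sqrt n$, and define

$$U=(u_1,\dots,u_M),\qquad F_m=u_mu_m^T-I/n,\qquad E[c]=\sum_{m>M}c_mF_m .$$

We replace $(t,\sigma^2)$ by coordinates $(k,v)$ defined through

$$v=\sigma^2+\sum_{m>M}b_m,\qquad a_m=\frac{nb_m}v=\Big(\frac k{w_m}\Big)^\alpha .$$

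With $D=\mathrm{diag}(a_1,\dots,a_M)$ and $T=\sum_{m>M}a_m$, this gives

$$\Gamma_h=v\Omega,\qquad\Omega=I+E[a]+UDU^T,\qquad\sigma^2=v(1-T/n).\tag{3}$$

The constraints become $k>0$, $v>0$ and $T\le n$. **The derivative $\partial_\alpha$ is always taken at fixed $(k,v,\rho)$.**

Put $p_m=a_m/(1+a_m)$, and let $L$ be as in (1). We have $w_m\asymp m$ and $\psi(a)\le\min\{a^2,\log(1+a)\}$. Hence

$$p_m\lesssim\min(1,k/m),\qquad ck-1\le\sum_m\psi(a_m)\le Ck.\tag{4}$$

For $1\le k<w_M$, comparison with integrals gives

$$T\asymp\frac{k\,(k/M)^{\alpha-1}}{\alpha-1},\qquad0<-\partial_\alpha\log T\lesssim\log n+\frac1{\alpha-1}.\tag{5}$$

## Appendix C Concentration

Put $\zeta=U^T\varepsilon$ and $f=\sum_{m>M}\beta_mu_m$. For an $n\times n$ matrix $S$, define the Hilbert norm

$$\|S\|_\star^2=\|S\|_F^2+(\mathrm{tr}\,S)^2+\|S\varepsilon\|^2+(\varepsilon^TS\varepsilon)^2 .$$

**Lemma 2.** *The following hold with probability tending to one.*

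*(a) $\|U^TU-I\|\le n^{-\kappa}$, and $\|\sum_{m\le J}u_mu_m^T\|\le n^\eta(1+J/n)$ for all $J\le2n^5$.*

*(b) $\|\sum_{m\le J}F_m\|_\star\le J^{1/2+\eta}$ for all $J\ge M$.*

*(c) $\|y\|^2\lesssim n$, $\ |\|\varepsilon\|^2-n|\le n^{1/2+\eta}$, and $\|f\|+|\varepsilon^Tf|\le n^{-\kappa}\sqrt N$.*

*(d) Let $c_m$, $m\le M$, be any of $p_m$, $p_m^2$, $1-p_m$, $p_m(1-p_m)$ or $p_m(1-p_m)\log a_m$. For all $k\le n$, $\alpha$ and $\rho$,*

$$\Big|\sum_{m\le M}c_m(\zeta_m^2-\|u_m\|^2)\Big|\le n^\eta(1+\|c\|),\qquad\Big|\sum_{m\le M}c_m\beta_m\zeta_m\Big|\le n^\eta\big(1+\|(c_m\beta_m)\|\big).$$

*Proof.* (a) Theorem 5.45 of Vershynin (2010) states that an $n\times J$ matrix with independent isotropic rows $X_i$ has singular values satisfying

$$\mathbb E\max_j|s_j-\sqrt n|\le C\big(\mathbb E\max_i\|X_i\|^2\,\log n\big)^{1/2}.$$

By (A1), the right side is $O(\sqrt J\log n)$ for $J\le4n^5$. Apply Markov's inequality at $J=M$ and at the powers of two.

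(b) Treating the off-diagonal and diagonal entries separately, (A1) gives for $S=\sum c_mF_m$

$$\mathbb E\|S\|_F^2\le(1+C_0/n)\sum c_m^2,\qquad\mathbb E(\mathrm{tr}\,S)^2\le(C_0/n)\sum c_m^2 .$$

Integrating over $\varepsilon$ gives $\mathbb E\|S\|_\star^2\lesssim\sum c_m^2$. Every initial segment of $[1,2^i]$ is a union of at most $i+1$ dyadic intervals. By Cauchy–Schwarz, as in the Rademacher–Menshov inequality,

$$\mathbb E\max_{J\le2^i}\Big\|\sum_{m\le J}F_m\Big\|_\star^2\lesssim(i+1)^22^i .$$

Apply Markov's inequality and sum over $2^i\ge M$.

(c) Use the law of large numbers, Chebyshev's inequality, and $\mathbb E\|f\|^2=\mathbb E(\varepsilon^Tf)^2=\sum_{m>M}\beta_m^2$ together with (2).

(d) Given $Z$, we have $\zeta\sim\mathcal N(0,U^TU)$. By the Hanson–Wright inequality and the Gaussian tail bound, each inequality with half its right side fails with probability at most $2e^{-cn^\eta}$. The coefficients are Hölder-$\frac12$ in $(k,\alpha,\rho)$ with constant $n^C$. A union bound over a grid of polynomial size finishes the proof. □

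From now on we work on this event.

**Lemma 3.** *Let $J\ge M$. Let $(c_m)_{m>J}$ be nonnegative and nonincreasing, with $c_m\le Qm^{\eta-1}$. Then*

$$\Big\|\sum_{m>J}c_mF_m\Big\|_\star\lesssim QJ^{2\eta-1/2}.$$

*If $J=M$ and $Q=N$, then $\|E[c]\|_\star\le n^{-\kappa}\sqrt N$ and $\|E[c]\|\le n^{-\kappa}$.*

*Proof.* Summation by parts and Lemma 2(b) bound the first norm by $2\sum_{m>J}(c_m-c_{m+1})m^{1/2+\eta}$. Summing over dyadic blocks gives the first claim, and hence the second.

For the operator norm, consider the blocks $(2^iM,2^{i+1}M]$ with $2^iM<n^5$. By Lemma 2(a), each of these $O(\log n)$ blocks contributes $O(n^{6\eta}N/M)$. By the first claim, the remaining indices contribute $O(Nn^{10\eta-5/2})$. □

**Lemma 4 (localisation).** *There is $\kappa_0=\kappa_0(s)>0$ such that the following holds with probability tending to one. We have $\|\hat\theta_h\|\le n^C$ for all $h$. Moreover, for each $C_1$ there is $C_2$ such that $\ell(h)\le\|\varepsilon\|^2+C_1N$ implies*

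$$k\le C_2N,\qquad|v-1|\le n^{-\kappa_0},\tag{6}$$

*and $n/\mathrm{tr}\,\Gamma_h^{-1}=1+o(1)$.*

*Proof.* We use the standard method of bracketing and square roots of likelihood ratios; see Zhang (2006).

*Brackets.* Put $J=n^5$ and $v_1=\sigma^2+\sum_{m>J}b_m$. Since $\alpha\le A$, we have $v_1\gtrsim Jb_J$, and so $\tau/v_1\le n^C$. For $m>J$ we have $b_m\lesssim Jb_J/m$. Lemma 3 therefore gives

$$\Big\|n\sum_{m>J}b_mF_m\Big\|=o(Jb_J/n).\tag{7}$$

Thus $\Gamma_h$ lies between $(1\pm1/n)v_1\Gamma^\circ$, where

$$\Gamma^\circ=I+(\tau/v_1)\,n\sum_{m\le J}w_m^{-\alpha}u_mu_m^T .$$

In particular $\|\hat\theta_h\|^2\le b_1\,y^T\Gamma_h^{-1}y\le n^C$.

We have $I\preceq\Gamma^\circ\preceq n^CI$, and $\Gamma^\circ$ is $n^C$-Lipschitz in $(\tau/v_1,\alpha,\rho)$. Take a $1/n$-net of these matrices of size $n^C$. Let $\mathcal G$ consist of their multiples by $e^{j/n}$, $j\in\mathbb Z$. This family depends only on $Z$, and every $h$ has some $\Gamma\in\mathcal G$ with $\Gamma_h\preceq\Gamma\preceq(1+C/n)\Gamma_h$.

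*Likelihood ratios.* For $\Gamma$ with eigenvalues $\gamma_i$, put $B(\Gamma)=\sum_i\log\cosh(\frac12\log\gamma_i)$. Let $P_\Gamma$ and $P_*$ be the densities of $\mathcal N(0,\Gamma)$ and $\mathcal N(Z\theta^*,I)$. The formula for the Hellinger affinity of two Gaussians gives

$$\mathbb E\big[(P_\Gamma/P_*)^{1/2}\mid Z\big]\le e^{-B(\Gamma)/2}.$$

Also $\sum_{\mathcal G}e^{-B(\Gamma)/4}\le n^C$, because $B(\Gamma)\ge|j|/4$ once $|j|\ge Cn\log n$. By Markov's inequality, $\sum_{\mathcal G}(P_\Gamma/P_*)^{1/2}e^{B(\Gamma)/4}\le n^{C+1}$ with conditional probability at least $1-1/n$.

Within a bracket, $P_{\Gamma_h}\le CP_\Gamma$ and $|B(\Gamma_h)-B(\Gamma)|\le C$. Hence, for all $h$,

$$\ell(h)-\|\varepsilon\|^2=-2\log(P_{\Gamma_h}/P_*)\ge B(\Gamma_h)-C\log n .$$

*Conclusion.* The hypothesis now gives $B(\Gamma_h)\le C'N$. Put $J_0=\lceil20C'N\rceil$. By Lemma 2(a), $\Gamma_h$ has $J_0$ eigenvalues of size at least $nb_{J_0}/2$. Since $\log\cosh(\frac12\log2)>1/20$, we must have $nb_{J_0}<4$. So $nb_m\lesssim N/m$ for $m\ge J_0$, and Lemma 3 gives $\|E[nb]\|\le n^{-\kappa}$.

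By (3), all eigenvalues of $\Gamma_h$ are at least $v-n^{-\kappa}$, and $n-M$ of them are within $n^{-\kappa}$ of $v$. As $B(\Gamma_h)\lesssim N$, one of the latter is $1+O(\sqrt{N/n})$. This proves the claims on $v$ and on the trace. Finally $a_{J_0}\le5$, so $k\le5w_{J_0}$. □

For $0<\omega\le1/4$, let

$$\mathcal H_\omega=\{h:\ t,\sigma^2\in[\omega,1/\omega],\ \alpha\ge1+1/n\}.$$

Call $h$ **$\omega$-optimal** if $\ell(h)\le\inf_{\mathcal H_\omega}\ell+\log^2n$. Every minimiser of $\ell$ is $\omega$-optimal.

**Lemma 5.** *For fixed $\omega$, the hierarchical posterior gives mass at most $n^Ce^{-(\log^2n)/2}$ to the $h$ that are not $\omega$-optimal.*

*Proof.* Fix $h'\in\mathcal H_\omega$, and write $\Gamma_h=(\sigma^2+t)I+n\sum_mb_mF_m$. Since $Jb_J\le t$, (7) shows that the terms $m>n^5$ contribute $o(1/n)$ near $h'$. For $m\le n^5$, the derivatives of $\log b_m$ in the original coordinates $(t,\alpha,\rho)$ are $O(n)$ near $h'$.

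So $\|\Gamma_h-\Gamma_{h'}\|\lesssim1/n$ on a box of side $n^{-C}$ around $h'$. As $\Gamma_{h'}\succeq\omega I$ and $\|y\|^2\lesssim n$, we get $|\ell(h)-\ell(h')|\lesssim1$ on this box. By (A3), the box has hyperprior mass at least $n^{-C'}$. The normalising constant of the posterior is therefore at least $n^{-C''}e^{-\ell(h')/2}$, uniformly in $h'$. □

## Appendix D Expansion of the marginal likelihood

Put $r=\Omega^{-1}y$ and $q(v)=n\log v+\|\varepsilon\|^2(1/v-1)$. Then $q(1)=0$, and $q\ge-Cn^{2\eta}$ by Lemma 2(c). Let $V_h$ be the posterior covariance of $\theta$ given $h$.

**Lemma 6.** *Fix $C_2$ and write $\bar L=N+L$. The following hold uniformly over $h$ satisfying (6).*

*(a) $\ell(h)=\|\varepsilon\|^2+q(v)+L+O(n^{-\kappa}\bar L)$.*

*(b) If $k\ge1$, then $\partial_\alpha\ell=\partial_\alpha L+O(n^{-\kappa}\bar L)$.*

*(c) $n\|\hat\theta_h-\theta^*\|^2+\|r-\varepsilon\|^2\lesssim\bar L$.*

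*(d) $\mathrm{tr}\,V_h=v-\sigma^2+o(1)$ and $\|V_h\|=o(1)$.*

*Proof.* In this proof, unmarked sums run over $m\le M$, and $\beta=(\beta_1,\dots,\beta_M)$. By (4), $\sum p_m\lesssim N\log n$ and $\sum p_m^2\lesssim N$.

For $m>M$ we have $a_m\lesssim N/m=o(1)$. So Lemma 3 applies, with $J=M$ and $Q=N$, to the three sequences

$$a_m,\qquad a_m^2,\qquad-a_m\log a_m.\tag{8}$$

By this bound and (2), the indices $m>M$ contribute $O(n^{-\kappa}N)$ to $L$ and to $\partial_\alpha L$. We use Lemma 1 with $\Omega_0=I+E[a]$. Lemmas 2(a) and 3 give $\|G-I\|\le n^{-\kappa}$.

*The determinant.* We have $\log\det\Omega_0=\mathrm{tr}\,E[a]+O(\|E[a]\|_F^2)$. Bounding $G$ between $(1\pm n^{-\kappa})I$ gives

$$\log\det\Omega=\sum\log(1+a_m)+O(n^{-\kappa}N),\qquad W_{mm}=p_m\big(1+O(n^{-\kappa})\big).\tag{9}$$

*The quadratic form.* Put $e=y-U\beta=\Omega_0\varepsilon+(f-E[a]\varepsilon)$ and $\tilde\zeta=U^T\Omega_0^{-1}e$. Lemmas 2(c) and 3 give

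$$e^T\Omega_0^{-1}e=\|\varepsilon\|^2+O(n^{-\kappa}N),\qquad\|\Omega_0^{-1}e-\varepsilon\|+\|\tilde\zeta-\zeta\|\le n^{-\kappa}\sqrt N .$$

Substituting $x=\beta+\Delta$ in Lemma 1 gives $y^T\Omega^{-1}y=e^T\Omega_0^{-1}e+\min\Phi$, where

$$\Phi(\Delta)=-2\tilde\zeta^T\Delta+\Delta^TG\Delta+(\beta+\Delta)^TD^{-1}(\beta+\Delta).$$

The minimiser has coordinates $\hat\Delta_m=\sqrt n\,\hat\theta_{h,m}-\beta_m$.

Let $\Phi^\circ$ be $\Phi$ with $(\tilde\zeta,G)$ replaced by $(\zeta,I)$. Its minimiser is $\Delta_m^\circ=p_m\zeta_m-(1-p_m)\beta_m$, and $\|\Delta^\circ\|^2\lesssim\bar L$ by Lemma 2(d). Subtracting the normal equations gives

$$(G+D^{-1})(\hat\Delta-\Delta^\circ)=\tilde\zeta-\zeta+(I-G)\Delta^\circ .$$

Taking the inner product with $\hat\Delta-\Delta^\circ$ yields

$$\|\hat\Delta-\Delta^\circ\|^2+\|D^{-1/2}(\hat\Delta-\Delta^\circ)\|^2\le n^{-\kappa}\bar L.\tag{10}$$

At both minimisers $|\Phi-\Phi^\circ|\le n^{-\kappa}\bar L$, so the minima differ by at most this amount. By Lemma 2(a) and (d),

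$$\min\Phi^\circ=\sum\big[(1-p_m)(\beta_m+\zeta_m)^2-\zeta_m^2\big]=\sum\big[(1-p_m)\beta_m^2-p_m\big]+O(n^{-\kappa}\bar L).$$

Now $\ell=n\log v+\log\det\Omega+y^T\Omega^{-1}y/v$. Together with (6) and (9), this proves (a).

*The estimator.* Since $r=\Omega_0^{-1}(e-U\hat\Delta)$, we have $\|r-\varepsilon\|^2\lesssim\bar L$. For each sequence $c$ in (8), expanding around $\varepsilon$ and using Lemma 3 gives

$$|r^TE[c]r|\le n^{-\kappa}\bar L.\tag{11}$$

Also $\sqrt n\,\hat\theta_{h,m}=a_mu_m^Tr$ and $\|r\|^2\lesssim n$. Hence

$$n\sum_{m>M}\hat\theta_{h,m}^2=r^TE[a^2]r+\frac{\|r\|^2}n\sum_{m>M}a_m^2\lesssim\bar L .$$

With $\|\hat\Delta\|^2\lesssim\bar L$ and (2), this proves (c).

*The derivative.* Put $\lambda_m=\log(k/w_m)=\alpha^{-1}\log a_m$, so that $\partial_\alpha a_m=\lambda_ma_m$. For $m\le M$ we have $|\lambda_m|\lesssim\log n$. With $E'=E[\lambda a]$,

$$\partial_\alpha\ell=\sum\lambda_m\Big[W_{mm}-\frac{(\beta_m+\hat\Delta_m)^2}{va_m}\Big]+\mathrm{tr}(\Omega^{-1}E')-\frac{r^TE'r}v .$$

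The last term is bounded by (11). By Lemmas 1 and 3,

$$|\mathrm{tr}(\Omega^{-1}E')|\le|\mathrm{tr}\,E'|+2\|E[a]\|_F\|E'\|_F+2\|E'\|\,\mathrm{tr}\,W\le n^{-\kappa}N .$$

Next, $(\beta_m+\Delta_m^\circ)^2/a_m=p_m(1-p_m)(\beta_m+\zeta_m)^2$, and these terms sum to $O(\bar L\log n)$. By (6), (9), (10) and Cauchy–Schwarz, the first sum is within $n^{-\kappa}\bar L$ of

$$\sum\lambda_m\big[p_m-p_m(1-p_m)(\beta_m+\zeta_m)^2\big].$$

By Lemma 2(a) and (d), this equals $\sum\lambda_m[p_m^2-p_m(1-p_m)\beta_m^2]+O(n^{-\kappa}\bar L)$. The last sum is the contribution of $m\le M$ to $\partial_\alpha L$, which proves (b).

*The covariance.* The block $m\le M$ of $V_h$ is $(v/n)(D^{-1}+G)^{-1}$, with trace $O(N\log n/n)$. The block $m>M$ has norm at most $b_{M+1}=o(1)$ and trace

$$\frac vn\sum_{m>M}\big(a_m-a_m^2u_m^T\Omega^{-1}u_m\big)=v-\sigma^2+o(1).$$

Here we used $\|\Omega^{-1}\|\le2$ and $\sum_{m>M}a_m^2\|u_m\|^2=\sum_{m>M}a_m^2+\mathrm{tr}\,E[a^2]=o(n)$. This proves (d). □

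## Appendix E Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Choose $h_0$ with $\alpha=1+2s$, $t=1$ and $v=1$. Then $h_0\in\mathcal H_\omega$ and $k\asymp N$. Since $1-p_m\le(w_m/k)^{2s}$, (4) gives $L(h_0)\lesssim N$. By Lemma 6(a), $\ell(h_0)\le\|\varepsilon\|^2+CN$.

Lemmas 4 and 6(a) now show that every $\omega$-optimal $h$ satisfies (6) and $L(h)\lesssim N$. More precisely,

$$L(h)\le L(h')+O(n^{-\kappa}N)\tag{12}$$

whenever $h'\in\mathcal H_\omega$ has $v'=1$, $k'\lesssim N$ and $L(h')\lesssim N$.

Since $\theta^*\ne0$, the bound $L\lesssim N$ forces $k\ge1$. For fixed $n$, the constraint $T\le n$ then keeps $\alpha$ away from $1$. So $\{\ell\le\ell(h_0)\}$ is compact, and $\hat h$ exists.

Lemma 6(c) gives $\|\hat\theta_h-\theta^*\|^2\lesssim N/n$ for $\omega$-optimal $h$. By Lemmas 4 and 5, the other $h$ contribute less than any power of $1/n$ to the posterior mean. This proves the rate.

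Given $h$, the variable $\|\theta-\hat\theta_h\|^2$ has mean $\mathrm{tr}\,V_h$ and variance at most $2\|V_h\|\,\mathrm{tr}\,V_h$. So Lemma 6(d) gives the second claim. Lemma 4 gives the third. □

We record a consequence for the training error. The residual is $y-Z\hat\theta_h=\sigma^2r/v$. Its norm is always at most $\|y\|$, and for $\omega$-optimal $h$ it is within $o(\sqrt n)$ of $\sigma^2\varepsilon$. Hence, along any sequence of sample sizes,

$$\sigma^2\rightsquigarrow\sigma_0^2\quad\Longrightarrow\quad\mathrm{Train}(\hat\theta)\xrightarrow{P}\sigma_0^4.\tag{13}$$

**Proof of Theorem 2.** Take $s=1/2$, so $N=\sqrt n$. Fix a small $\delta>0$, and choose $h'$ with $\alpha'=2$, $v'=1$ and $k'=\delta\sqrt n$. Then $\tau'=\delta^2$, so $h'\in\mathcal H_\omega$ for small $\omega$. By dominated convergence,

$$\sum_m\beta_m^2(1-p'_m)\le\frac n{k'}\sum_m\theta_m^{*2}w_m\min\Big(\frac{w_m}{k'},\frac{k'}{w_m}\Big)=o(\sqrt n).$$

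By (4) and (12), every $\omega$-optimal $h$ has $L\le C\delta\sqrt n$ and $k\le C\delta\sqrt n$, with $C$ independent of $\delta$.

Choose $m_0$ with $\theta^*_{m_0}\ne0$. From $\beta_{m_0}^2/(1+a_{m_0})\le L$ we get $k^\alpha\ge c\sqrt n/\delta$. Thus $k^{\alpha-1}\ge c'/\delta^2\ge e$ for small $\delta$, and so $\alpha-1\ge1/\log n$.

By (5), $T\lesssim\sqrt n\log n$. Then (3) gives $\sigma^2=1+o(1)$. Lemma 5, Theorem 1 and (13) complete the proof. □

## Appendix F Proof of Theorem 3

Now $\gamma>1/2$. Fix one exponent $\kappa$ that is valid in Lemma 6 and in (12), and choose

$$0<g<\min\{1/4,\ s,\ \kappa/2,\ (2\gamma-1)/4\}.$$

**Step 1: the signals.** For an integer $K$, define

$$\varphi^K_m=K^{-s-g}m^{(g-1)/2}\,\mathbf 1\{\log K<m\le K\},$$

$$\mathcal O_K=\Big\{\theta\in H^s:\sum_{m>\log K}(|\theta_m|-\varphi_m^K)^2<K^{-2}\Big\},\qquad\mathcal S=\bigcap_{K_0}\bigcup_{K\ge K_0}\mathcal O_K .$$

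Each $\mathcal O_K$ is open and invariant under sign changes. If $\theta$ has finite support, then $\theta+\varphi^K\in\mathcal O_K$ for large $K$, and $\|\varphi^K\|_{H^s}^2\asymp K^{-g}\to0$. So $\mathcal S$ is a dense $G_\delta$ by Baire's theorem. It excludes $0$, and it contains $\sum_j\varphi^{K_j}$ whenever $K_j$ grows fast enough.

Let $\theta^*\in\mathcal S$. Let $K\to\infty$ through values with $\theta^*\in\mathcal O_K$, and let

$$K^{1+2s-g/2}\le n\le K^{1+2s}.$$

These are the intervals in the theorem. Normalising to $\sigma_*=1$ divides $\varphi^K$ by $\sigma_*$. Define $Y$ by $Y^{1-g}=nK^{-2s-2g}/\sigma_*^2$, so that the rescaled $n(\varphi^K_m)^2$ equals $(Y/m)^{1-g}$ on its support.

We have $K^{1-2g}\lesssim Y\lesssim K^{1-g}$ and $K^{1-g/2}\le N\le K\le n$. By the choice of $g$,

$$n^{-\kappa}N=o(Y),\qquad Y=o(N),\qquad Y^2/n\ge n^c,\qquad\Lambda:=\sum_{\log K<m\le K}(Y/m)^{1-g}\lesssim N.\tag{14}$$

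Since $nK^{-2}\le1$, Cauchy–Schwarz gives the following. In any sum over $m>\log K$ with bounded weights, replacing $\beta_m^2$ by $(Y/m)^{1-g}\mathbf 1\{m\le K\}$ changes the sum by $O(\sqrt N)=o(Y)$.

**Step 2: the limiting criterion.** Put $x=k/Y$. We claim that, uniformly in $\alpha$, $\rho$ and $x$ in a compact subset of $(0,\infty)$,

$$L=\Lambda+Y\Psi(x,\alpha)+o(Y),\qquad\partial_\alpha L=Y\,\partial_\alpha\Psi(x,\alpha)+o(Y),\tag{15}$$

where

$$\Psi(x,\alpha)=\int_0^\infty\Big[\psi\big((x/\xi)^\alpha\big)-\frac{\xi^{g-1}}{1+(\xi/x)^\alpha}\Big]d\xi .$$

For $m\le\log K$ we have $1-p_m\le w_m/k$. These signal coordinates therefore contribute $O(n\log^2n/Y)$ to $L$ and to $\partial_\alpha L$, which is $o(Y)$ by (14).

After the replacement of Step 1, the remaining terms, divided by $Y$, are Riemann sums in $\xi=m/Y$. The range $(\log K/Y,\,K/Y]$ exhausts $(0,\infty)$. The integrands and their $\alpha$-derivatives are dominated by $C\min(\xi^{g/2-1},\xi^{-3/2})$, uniformly for $\alpha\in[1,A]$. So (A2) and dominated convergence prove (15).

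For $\alpha>1$, Euler's integral and an integration by parts give

$$\int_0^\infty\frac{\xi^{g-1}\,d\xi}{1+\xi^\alpha}=\frac{\pi/\alpha}{\sin(\pi g/\alpha)}\quad(0<g\le1),\qquad\int_0^\infty\log(1+\xi^{-\alpha})\,d\xi=\frac\pi{\sin(\pi/\alpha)} .$$

Put $\chi(u)=u/\sin u$ and $\chi(0)=1$. Then, for $\alpha\in[1,A]$,

$$\Psi(x,\alpha)=x\,\chi(\pi-\pi/\alpha)-\frac{x^g}g\,\chi(\pi g/\alpha).$$

Since $\chi'>0$ on $(0,\pi)$ and $\chi'(0)=0$,

$$\partial_\alpha\Psi=\frac\pi{\alpha^2}\big[x\chi'(\pi-\pi/\alpha)+x^g\chi'(\pi g/\alpha)\big]>0\quad\text{on }(0,\infty)\times[1,A].\tag{16}$$

**Step 3: comparison points.** Fix $k\asymp Y$, any $\rho$, and $v$ as in (6). As $\alpha$ runs over $(1,A]$, $T$ decreases continuously from $\infty$ to $o(n)$. So each $\sigma^2\in[0,1/2]$ corresponds through (3) to exactly one $\alpha$.

At this $\alpha$ we have $T\asymp n$. Then (5) gives $\alpha-1\lesssim Y/n$. Hence $(k/M)^{\alpha-1}\to1$, and (5) gives

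$$\alpha-1\asymp Y/n.\tag{17}$$

Moreover $\sum_{m\le M}b_m\lesssim k^\alpha\log n/n\to0$, so $t=1-\sigma^2+o(1)$. This hyperparameter therefore belongs to $\mathcal H_\omega$ whenever $\sigma^2\in[\omega,1/2]$.

**Step 4: the cutoff is of order $Y$.** Choose a small fixed $x'>0$ with $\Psi(x',1)<0$. Apply Step 3 with $k'=x'Y$, $v'=1$ and $\sigma'^2=1/2$. By (12), (14) and (15), every $\omega$-optimal $h$ satisfies $L\le\Lambda-c_1Y$ for some $c_1>0$.

On the other hand, (4) gives $\sum_m(Y/m)^{1-g}p_m\lesssim Yx^g$ for every $x>0$. Dropping the nonnegative signal terms with $m\le\log K$, we obtain

$$L\ge\Lambda+Y\big(cx-Cx^g-o(1)\big).$$

So for $\omega$-optimal $h$, the ratio $x$ lies in a fixed compact subset of $(0,\infty)$.

**Step 5: descent to zero noise.** Let $h$ be $\omega$-optimal, and vary $\alpha$ while keeping $(k,v,\rho)$ fixed. Along this path (6) holds, and $L\lesssim N$ by (14) and (15). Lemma 6(b) and (14)–(16) give

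$$\partial_\alpha\ell\ge cY\qquad\text{for every }\alpha\text{ with }\sigma^2\ge0.\tag{18}$$

If $\sigma^2>0$, we may lower $\alpha$ slightly, and this strictly lowers $\ell$. So every minimiser has $\hat\sigma^2=0$. Its matrix $\Gamma_{\hat h}$ is invertible, and $y-Z\hat\theta=\hat\sigma^2\Gamma_{\hat h}^{-1}y=0$.

For hierarchical Bayes, suppose that an $\omega$-optimal $h$ has $\sigma^2\ge2\omega$. On its path, let $\alpha_0<\alpha_1\le\alpha$ be the exponents at which $\sigma^2=\omega$ and $\sigma^2=2\omega$. By (3),

$$\frac{T(\alpha_0)}{T(\alpha_1)}=\frac{v-\omega}{v-2\omega}\ge1+\frac\omega2 .$$

By (5) and (17), $|\partial_\alpha\log T|\lesssim n/Y$ on $[\alpha_0,\alpha_1]$. Hence $\alpha_1-\alpha_0\gtrsim\omega Y/n$. The point $h''$ of the path with exponent $\alpha_0$ lies in $\mathcal H_\omega$ by Step 3. By (14) and (18),

$$\ell(h)-\ell(h'')\gtrsim\omega Y^2/n\gg\log^2n .$$

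This contradicts $\omega$-optimality.

By Lemma 5, $\Pi_n(\sigma^2\ge2\omega)\to0$ in probability for every $\omega\le1/4$, that is, $\sigma^2\rightsquigarrow0$. The remaining claims follow from Theorem 1 and (13). □
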